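# When Does the HSIC Diversity Loss Produce Diverse Data? A Sharp Threshold in the Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The *diversity-enhancing generative network* (DEG-Net) encourages diverse generated data by minimizing the *Hilbert–Schmidt independence criterion* (HSIC) between a batch of features and itself. However, this loss vanishes when all the features coincide, so its effect depends on where the optimization leads. In this paper, we derive the exact high-dimensional limit of its gradient flow for a random batch of $N$ features in $\mathbb R^d$. The outcome changes at a critical ratio of batch size to feature rank,
$$\gamma_*=1+\min_{\tau>1}\frac{e^\tau-1}{\tau(\tau-1)}\approx3.98 .$$
Below this ratio, the batch collapses to a single point with probability tending to one, for every fixed kernel bandwidth. Above it, the limiting flow takes a sufficiently spread batch to a whitened configuration of explicit size. We also show that the barrier separating diverse distributions from collapse has height $(1+O(1/d))/(e^2d)$. In fixed dimension, the least loss on the diverse side of this barrier is determined by contact numbers of sphere packings.

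## 1 Introduction

In *few-shot hypothesis adaptation*, a source classifier is adapted with a few labeled target data and additional generated data. Dong et al. (2023) observed that the generated data are often near copies of each other. Their remedy, DEG-Net, adds the term $\sqrt{\widehat{\mathrm{HSIC}}(X,X)}$ to the generator's objective, where $X$ is the batch of semantic features of one class. They also use small values of this statistic as evidence of diversity.

However, the statistic can be small for two opposite reasons. It is about $N^{-1/2}$ when the $N$ features are far apart, and it is zero when they are all equal. The loss can therefore promote diversity only if the optimization stops short of the global minimum. This raises a natural question: **when does minimizing this loss spread a batch out, and when does it collapse the batch?**

In this paper, we answer the question for the gradient flow on the features, started from a high-dimensional random batch. We show that the eigenvalues of the Gram matrix follow a closed logistic equation (Theorem 1). This equation has a non-collapsed equilibrium exactly when the batch size is at least $\gamma_*$ times the feature rank. Below the threshold, we prove that the finite batch itself converges to one point (Theorem 2).

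The main difficulty is that the flow makes the features dependent, while the usual approximations of kernel matrices concern independent data. We overcome it with a one-sided curvature bound. The bound shows that the flow is a Lipschitz function of its starting point, so concentration of measure passes from time zero to later times.

We then study the loss without a random model. We determine the height of the barrier around collapse (Theorem 3), and the least loss that can be reached without crossing it when the dimension is fixed (Theorem 4).

All results concern the diversity term alone, with the features as free variables. We do not model the generator's parametrization or the other losses of DEG-Net.

## 2 Preliminary and Related Works

**Problem Setting.** Let $X\in\mathbb R^{N\times d}$ have rows $x_1,\dots,x_N$. We measure length in units of the bandwidth, so the Gaussian kernel is $k(x,y)=e^{-|x-y|^2/2}$. Put
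$$K_{ij}=k(x_i,x_j),\qquad H=I-\tfrac1N\mathbf 1\mathbf 1^\top,\qquad A=HKH,\qquad F(X)=\|A\|_F^2 .$$
The diversity loss of one class is $\sqrt F/(N-1)$. Up to a change of time, its gradient flow is
$$\dot X=-\tfrac14\nabla F(X)=\Omega X,\qquad \Omega=\operatorname{diag}(w)-A\circ K,\qquad w_i=(AK)_{ii}, \tag{1}$$
where $\circ$ is the entrywise product. Row by row, this reads $\dot x_i=\sum_jA_{ij}K_{ij}(x_i-x_j)$. Hence $|\dot x_i|\le2N$, and the flow exists for all time.

The flow preserves the mean of the rows, so we take $X$ to be centered, that is, $HX=X$. We write $G=XX^\top$, and $\hat\nu_t$ for the empirical eigenvalue distribution of $G(t)$. The operator norm is $\|\cdot\|$.

**Problem 1.** Given a random batch $X(0)$, decide whether (1) collapses it to a point. If it does not, describe the batch that it produces.

**HSIC as a Training Loss.** HSIC was introduced by Gretton et al. (2005). Li et al. (2021) used $\sqrt{\mathrm{HSIC}(Z,Z)}$ as a variance penalty in self-supervised learning, together with a second term that separates the features. They treated the $O(1/N)$ bias of the estimator as negligible. In our regime that bias is of leading order, and it causes the threshold. Liu and Ruan (2024) found a different limitation of HSIC objectives, in feature selection. We know of no earlier analysis of the flow (1).

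**Kernel Matrices in High Dimensions.** El Karoui (2010) showed that kernel matrices of independent high-dimensional data are approximately linear in the Gram matrix. Han and Shen (2021) obtained related expansions for kernel dependence statistics. We use this linearization and prove that it persists along the flow. Ba et al. (2022) computed high-dimensional equilibria of Stein variational gradient descent, assuming that the particles are nearly orthogonal. For our flow, the corresponding property is proved in Lemma 4.

**Frames and Quadratic Flows.** The bound of Welch (1974) and the frame potential of Benedetto and Fickus (2003) explain why minimizing squared inner products whitens a batch of fixed norms. Matrix Riccati flows, which resemble our limit equation, appear for example in Bodin and Macris (2023). In Problem 1 the norms are free, and the question is whether they vanish.

## 3 Theoretical Analysis Regarding the Dynamics of the Diversity Loss

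**Random Batches.** We let $N\to\infty$, with $d$ depending on $N$.

**Assumption 1.** There are constants $c,R_0>0$ and a probability measure $\nu_0\ne\delta_0$ such that the centered batch $X(0)$ satisfies the following.

1. Its rows are exchangeable.
2. For every function $\varphi$ that is 1-Lipschitz in Frobenius norm and every $r>0$,
$$\Pr\big[|\varphi(X(0))-\mathbb E\varphi(X(0))|>r\big]\le2e^{-cNr^2}.$$
3. $\Pr[\|G(0)\|\le R_0]\to1$, and $\hat\nu_0\to\nu_0$ weakly in probability.

The two relevant parameters are
$$\gamma=\frac1{\nu_0((0,\infty))},\qquad \tau_0=\int y\,d\nu_0(y).$$
Thus $\gamma$ is the ratio of batch size to asymptotic rank, and $\tau_0$ is the mean squared norm. For a centered sample from $\mathcal N(0,\tau_0I/d)$ with $N/d\to\gamma_0\in(0,\infty)$, the assumption holds, and the Marchenko–Pastur law gives $\gamma=\max(1,\gamma_0)$.

By Gaussian concentration, the first two conditions hold for every $O(N^{-1/2})$-Lipschitz generator applied to independent standard Gaussian inputs. This is the model of generated features proposed by Seddik et al. (2020), after normalization.

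**The Limiting Flow.** For a probability measure with mean $\tau$ and variance $v$, define
$$s=e^{-\tau},\qquad \theta=1+\tau+v-e^\tau,\qquad f=(1-s)^2+s^2v. \tag{2}$$
Consider the equation
$$\partial_t\Lambda_t(y)=2s_t^2\,\Lambda_t(y)\big(\theta_t-\Lambda_t(y)\big),\qquad \Lambda_0(y)=y,\qquad y\in[0,R_0]. \tag{3}$$
Here $\nu_t$ is the image of $\nu_0$ under $\Lambda_t$, and $\tau_t,v_t,s_t,\theta_t,f_t$ are computed from $\nu_t$.

**Theorem 1.** *Under Assumption 1, equation (3) has a unique solution for all $t\ge0$. For every $T<\infty$,*
$$\sup_{t\le T}\Big[W_1(\hat\nu_t,\nu_t)+\Big|\frac{F(X(t))}N-f_t\Big|+\max_{i\ne j}\big||x_i(t)-x_j(t)|^2-2\tau_t\big|\Big]\longrightarrow0$$
*in probability, where $W_1$ is the Wasserstein distance.*

Appendix A contains the proof.

**The Critical Batch Size.** For $\tau>1$, let
$$q(\tau)=\frac{e^\tau-1}{\tau(\tau-1)}=\frac1{\tau-1}\int_0^1e^{\tau r}\,dr,\qquad \gamma_*=1+\min q .$$
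The function $q$ is strictly log-convex and diverges at both ends of $(1,\infty)$. Its minimizer exceeds 2, because $q'(2)<0$. Numerically, the minimizer is about $2.456$ and $\gamma_*\approx3.9805$. For $\gamma\ge\gamma_*$, let $\tau_-\le\tau_+$ be the solutions of $q(\tau)=\gamma-1$.

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(a) If $\gamma<\gamma_*$, or if $\tau_0\le1$, there is a constant $R$ such that, with probability tending to one,*
$$\max_i|x_i(t)|^2\le\frac R{1+t}\qquad\text{for all }t\ge0 .$$

*(b) If $\gamma\ge\gamma_*$ and $\tau_0>\tau_-$, then, as $t\to\infty$,*
$$\tau_t\to\tau_+,\qquad \nu_t\to(1-\gamma^{-1})\,\delta_0+\gamma^{-1}\delta_{\gamma\tau_+}.$$

Appendix B contains the proof. In case (b), the limiting batch is whitened on its span, and all squared pairwise distances equal $2\tau_+$. This statement takes $N\to\infty$ before $t\to\infty$, whereas (a) holds for all times at once. In the remaining range, $\gamma\ge\gamma_*$ and $1<\tau_0\le\tau_-$, Theorem 1 still gives the dynamics, but we do not classify the outcome.

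The threshold comes from the two terms of $f$. The term $(1-s)^2$ is contributed by the diagonal of the kernel matrix, and it always favors collapse. The term $s^2v$ is at least $(\gamma-1)\tau^2e^{-2\tau}$ because of the rank constraint, and this expression favors expansion when $\tau>1$. The two effects can balance only when $\gamma\ge\gamma_*$.

**Batch Size and Bandwidth Matter.** Changing the bandwidth changes $\tau_0$ but not $\gamma$. Hence no fixed bandwidth prevents collapse below the threshold. A large batch is not sufficient either. Fixing the squared bandwidth at the typical initial squared distance, or at half of it, as the median heuristic suggests, gives $\tau_0=1/2$ or $\tau_0=1$. Both values lead to collapse for every $\gamma$.

DEG-Net uses $N=32$, for which $N/d\ge\gamma_*$ would require $d\le8$. This comparison is only indicative, since the theorem is asymptotic. There is also a finite-sample check. Let $\bar k=N^{-2}\sum_{ij}K_{ij}$ be the mean similarity. Since $\operatorname{rank}A\le N-1$ and $\operatorname{tr}A=N(1-\bar k)$,
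$$\frac{\sqrt F}{N-1}\ge\frac{N(1-\bar k)}{(N-1)^{3/2}} .$$
Dong et al. report values of at most $0.0027$ on batches of 32. For the statistic as they define it, this forces $\bar k>0.98$. Those batches therefore lie on the collapsed side of the barrier described next.

## 4 Landscape of the Diversity Loss

### 4.1 The Barrier Around Collapse

For a distribution $P$ on $\mathbb R^d$ and $Z\sim P$, write $\mathrm{HSIC}(P)=\mathrm{HSIC}(Z,Z)$. This is the squared Hilbert–Schmidt norm of the kernel covariance operator. For the empirical distribution of a batch, it equals $F/N^2$.

We measure collapse by the peak similarity
$$m(P)=\max_y\mathbb E\,k(Z,y),$$
which equals one exactly for point masses. For a batch we write $m(X)$. We have $m(X)^2\le\bar k\le m(X)$, where the first inequality is Cauchy–Schwarz in the kernel space.

**Theorem 3.** *Every distribution $P$ on $\mathbb R^d$ satisfies, with $m=m(P)$,*
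$$\mathrm{HSIC}(P)\ge\frac{(m^2\log m^2)^2}{d+9}.$$
*In particular, $\mathrm{HSIC}(P)\ge1/(e^2(d+9))$ when $m=e^{-1/2}$. Conversely, for $d\ge4$, the uniform distribution on a sphere of any radius has $\mathrm{HSIC}(P)\le1/(e^2(d-3))$.*

Every continuous path from $m<e^{-1/2}$ to a point mass crosses the level $m=e^{-1/2}$, and shrinking spheres form such a path. The two bounds thus determine the barrier height up to a factor $1+O(1/d)$. The lower bound also extends non-collapse to infinite time when the batch is somewhat larger than critical.

**Corollary 1.** *In Theorem 2(b), suppose also that $\liminf N/d\ge e^2$. Then there is a constant $T$ such that, with probability tending to one, $m(X(t))<e^{-1/2}$ for all $t\ge T$.*

Both statements are proved in Appendix C.

### 4.2 The Best Diverse Batches in Fixed Dimension

When all pairwise distances tend to infinity, $F$ tends to $N-1$. One can do slightly better without crossing the barrier. Let $\kappa_d$ be the supremum, over finite packings of congruent balls in $\mathbb R^d$, of the average number of balls touched by a ball.

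**Theorem 4.** *For fixed $d$ and $N\to\infty$,*
$$\inf\{F(X):m(X)\le e^{-1/2}\}=N-1-\frac{\kappa_d+o(1)}N .$$
*This value is asymptotically achieved by the centers of packings of balls of diameter $\sqrt{2\log N}$.*

Appendix D contains the proof. The constant $\kappa_d$ equals the kissing number whenever a lattice attains that number. For $d=1,2,3,4,8,24$, it is therefore $2,6,12,24,240,196560$, respectively (Conway and Sloane, 1999; Musin, 2008).

## 5 Conclusion

We determined when the gradient flow of the HSIC diversity loss can keep a high-dimensional random batch diverse. The batch size must be at least $\gamma_*\approx3.98$ times the feature rank, and the bandwidth must be small enough. Below this ratio, the loss produces the identical samples that it was designed to prevent. For $\gamma_*\le N/d<e^2$, we proved non-collapse on every fixed time interval. Whether it persists for all times in that range remains open.

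## A Proof of Theorem 1

We begin with the curvature bound. Its use of the reproducing property resembles the semiconvexity estimates of Arbel et al. (2019) for the maximum mean discrepancy. Put $\rho(X)=\max_i\sqrt{(A^3)_{ii}}$.

**Lemma 1.** *Any two solutions of (1) satisfy*
$$\frac d{dt}\|X-X'\|_F^2\le\sqrt3\,\big(\rho(X)+\rho(X')\big)\|X-X'\|_F^2 .$$

*Proof.* In the reproducing kernel Hilbert space of $k$, let $\phi_i=k(\cdot,x_i)$, $\phi_i'=k(\cdot,x_i')$ and $\psi_i=\sum_jA_{ij}\phi_j$. Then
$$\|\psi_i\|^2=(AKA)_{ii}=(A^3)_{ii},\qquad \nabla_{x_i}F=4\nabla\psi_i(x_i).$$
Expanding the square gives $F(X')-F(X)\ge2\langle A,K'-K\rangle_F$. Moreover,
$$\langle A,K'-K\rangle_F=2\sum_i\big(\psi_i(x_i')-\psi_i(x_i)\big)+\sum_{ij}A_{ij}\langle\phi_i'-\phi_i,\phi_j'-\phi_j\rangle .$$
The last sum is nonnegative because $A\succeq0$.

In each unit direction, $\partial_x^2\partial_y^2k=3$ on the diagonal. So the second directional derivatives of $\psi_i$ are bounded by $\sqrt3\|\psi_i\|$. Taylor's formula yields
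$$F(X')\ge F(X)+\langle\nabla F(X),X'-X\rangle_F-2\sqrt3\,\rho(X)\|X'-X\|_F^2 .$$
Add the same inequality with $X$ and $X'$ exchanged, and use (1). ∎

Next we control the top eigenvalue $\lambda=\|G\|$. Let $b_i=e^{-|x_i|^2/2}$, $B=\operatorname{diag}(b)$ and $z=Hb$. Expanding the exponential gives
$$K=bb^\top+M,\qquad M=B\sum_{j\ge1}\frac{G^{\circ j}}{j!}B,\qquad A=zz^\top+\tilde M,\qquad \tilde M=HMH. \tag{4}$$
We use Schur's results that entrywise products preserve positive semidefiniteness and satisfy $\|U\circ V\|\le\|U\|\|V\|$. They give $M\succeq BGB$ and $\|M\|\le e^\lambda-1$.

**Lemma 2.** *For almost every $t$,*
$$\dot\lambda\le2\lambda\Big(\max_iw_i-\lambda\min_ib_i^4\Big).$$

*Proof.* The function $\lambda$ is locally Lipschitz. Consider a point of differentiability with $\lambda>0$, and let $u$ be a unit top eigenvector. Then $Hu=u$ and $\dot\lambda=u^\top\dot Gu=2\lambda\,u^\top\Omega u$.

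By (4), $A\circ K\succeq(HBGBH)\circ bb^\top=BHBGBHB$. Since $G\succeq\lambda uu^\top$,
$$u^\top(A\circ K)u\ge\lambda|HBu|^4\ge\lambda(u^\top Bu)^4\ge\lambda\min_ib_i^4 .$$
This proves the claim. If $\lambda=0$, the flow is stationary. ∎

Set $\eta=N^{-0.49}$ and $n=\sqrt N\eta=N^{0.01}$. Call a centered batch *regular* if, for all $i\ne j$,
$$\text{(R1)}\ \ \big||x_i|-|x_j|\big|\le\eta,\qquad\text{(R2)}\ \ |G_{ij}|\le\eta,\qquad\text{(R3)}\ \ |w_i-w_j|\le N^{-1/4}.$$
Since $\sum_iw_i=F$, condition (R3) implies
$$|w_i-F/N|\le N^{-1/4}. \tag{5}$$
Let $\mathcal B_R$ be the set of centered batches with $\lambda\le R$ that satisfy (R1). In the next two lemmas, $C$ and all implied constants depend only on $R$.

**Lemma 3.**

*(i) On $\mathcal B_R$, the function $w_i$ is $Cn^3$-Lipschitz, and $|w_i|\le C\lambda^{3/2}n$.*

*(ii) If $X\in\mathcal B_R$ is regular, then $\max_i|w_i|+\rho(X)\le C\lambda^{5/4}$.*

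*(iii) If $X\in\mathcal B_R$ is regular, and the quantities (2) are computed from the spectrum of $G$, then*
$$|F/N-f|\le Cn^2/\sqrt N,\qquad \|\Omega-s^2(\theta I-G)\|_F\le CN^{1/4}.$$

*Proof.* (i) Since $|x_i|\le\sqrt\lambda$, condition (R1) gives $|b_i-b_j|\le\sqrt\lambda\,\eta$. Hence
$$|z_i|\le\sqrt\lambda\,\eta,\quad |z|\le\sqrt\lambda\,n,\quad \|M\|\le C\lambda,\quad \|A\|\le C\lambda n^2,\quad F\le CN\lambda^2 .$$
Using $Ab=Az$ and (4), we obtain
$$w_i=b_i(\tilde Mz)_i+b_iz_i|z|^2+z_i(Mz)_i+(\tilde MM)_{ii}=b_i(\tilde Mz)_i+O(\lambda^{3/2}), \tag{6}$$
because $\eta n^2\le1$. This gives the bound on $|w_i|$.

On $\{\lambda\le R\}$, the maps $X\mapsto b$ and $X\mapsto M$ are $C$-Lipschitz into the Euclidean and operator norms. For $M$, this follows from $\|G^{\circ j}-G'^{\circ j}\|\le jR^{j-1}\|G-G'\|$. The exact expression in (6) has degree three in $z$, and $|z|\le Cn$ on $\mathcal B_R$. Changing one factor at a time proves the Lipschitz bound.

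(ii) If $\lambda\ge N^{-1/5}$, then (5) gives $|w_i|\le C\lambda^2+N^{-1/4}\le C\lambda^{5/4}$. Otherwise $\lambda^{1/4}n\le1$, and (i) gives the same bound. Since $b_i\ge e^{-R/2}$, equation (6) then yields $|(\tilde Mz)_i|\le C\lambda^{5/4}$. Finally, $Ae_i=z_iz+\tilde Me_i$, so
$$\sqrt{(A^3)_{ii}}=|A^{1/2}Ae_i|\le\|A\|^{1/2}|z_i||z|+\sqrt{(\tilde Mz)_i^2+(\tilde M^3)_{ii}}\le C\lambda^{5/4}.$$

(iii) We have $G_{ii}=\tau+O(\eta)$ and $b_ib_j=s+O(\eta)$. Thus $M_{ii}=1-s+O(\eta)$. For $i\ne j$, condition (R2) gives
$$M_{ij}=sG_{ij}+O(\eta^2),\qquad K_{ij}=s+O(\eta).$$
Let $M_0=(1-s)I+s(G-\tau I)$. Then $\|M-M_0\|_F\le Cn^2$. Also $\|HM_0H-M_0\|_F\le C$, since $HG=G$, and $\|zz^\top\|_F\le Cn^2$. Therefore $\|A-M_0\|_F\le Cn^2$. As $\|M_0\|_F^2=Nf$, the first estimate follows.

Entrywise multiplication by $K$ does not increase the Frobenius norm. The same entry estimates therefore give
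$$\|A\circ K-(1-s)I-s^2(G-\tau I)\|_F\le Cn^2 .$$
By (5), $\|\operatorname{diag}(w)-fI\|_F\le CN^{1/4}$. The second estimate now follows from the identity $f-(1-s)+s^2\tau=s^2\theta$. ∎

We can now show that regularity persists. For fixed $R>R_0$, define
$$\sigma=\inf\{t\ge0:(1+t)\lambda(t)>R\}.$$

**Lemma 4.** *With probability tending to one, $X(t)$ is regular for every $t\in[0,\sigma)$.*

*Proof.* Let $t_l=lN^{-3}$ for $0\le l\le N^5$. Let $\mathcal E_l$ be the set of centered initial batches for which $\sigma>t_l$ and the trajectory is regular on $[0,t_l]$. This set is invariant under row permutations.

Along these trajectories, Lemma 3(ii) gives $\rho(X(t))\le C(1+t)^{-5/4}$, which is integrable on $[0,\infty)$. By Lemma 1, the map $X(0)\mapsto X(t_l)$ is $C$-Lipschitz on $\mathcal E_l$, uniformly in $l$. Hence $|x_1(t_l)|$, $G_{12}(t_l)$ and $w_1(t_l)$ are Lipschitz functions on $\mathcal E_l$, with constants $C$, $C$ and $Cn^3$. If $\mathcal E_l$ is nonempty, extend them to all matrices with the same constants, by McShane's extension theorem.

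Apply Assumption 1(2) with $r=\log N/\sqrt N$ to these extensions, and to one row-permuted version for each index or pair of indices. By exchangeability, the permuted versions have the same means. We obtain deterministic numbers $a_1,a_2,a_3$, depending on $l$, with the following property. Outside an event of probability at most $6N^2e^{-c\log^2N}$, if $X(0)\in\mathcal E_l$, then at time $t_l$,
$$\big||x_i|-a_1\big|\le Cr,\qquad |G_{ij}-a_2|\le Cr,\qquad |w_i-a_3|\le Cn^3r\qquad(i\ne j).$$
Centering gives $\sum_{j\ne i}G_{ij}=-G_{ii}$, so $|a_2|\le Cr+R/(N-1)$. Thus, for large $N$, conditions (R1)–(R3) hold at $t_l$ with half their tolerances.

At time zero, the same argument applies to $|x_1|$ and $G_{12}$ on $\{\lambda\le R\}$, and then to $w_1$ on $\mathcal B_R$. Outside one more event of the same size, $\sigma>0$ therefore implies $X(0)\in\mathcal E_0$. The union of all these exceptional events has probability $o(1)$, and we work outside it.

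Suppose that $X(0)\in\mathcal E_l$. On $[t_l,t_{l+1}]$, the batch moves by at most $2N^{-3/2}$ in Frobenius norm. So (R1) and (R2) persist on this interval until $\sigma$. Condition (R3) then persists by Lemma 3(i). In particular, $X(0)\in\mathcal E_{l+1}$ if $t_{l+1}<\sigma$. Induction covers all $t<\sigma$ with $t\le N^2$.

Finally, if $N^2\le t<\sigma$, then $\lambda\le RN^{-2}$. Conditions (R1) and (R2) are immediate, and (R3) follows from the bound on $|w_i|$ in Lemma 3(i). ∎

**Lemma 5.** *Equation (3) has a unique global solution, and this solution is uniformly bounded. With $L_t=\Lambda_t(R_0)$,*
$$(y/R_0)L_t\le\Lambda_t(y)\le L_t,\qquad (\tau_0/R_0)L_t\le\tau_t\le L_t. \tag{7}$$

*Proof.* The vector field is Lipschitz on bounded subsets of $C([0,R_0])$, so a unique local solution exists. Substitution shows that $\Lambda_t(y)=y/(\alpha_t+\beta_ty)$, where
$$\dot\alpha=-2s^2\theta\alpha,\qquad \dot\beta=2s^2(1-\theta\beta),\qquad \alpha_0=1,\quad\beta_0=0 .$$
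These equations give $\alpha_t>0$ and $\beta_t\ge0$, which proves (7). It follows that
$$\theta_t\le1+L_t+L_t^2-e^{\tau_0L_t/R_0}.$$
The right side is negative for large $L_t$, and then $\dot L_t<0$. So the solution is bounded and global. ∎

**Proof of Theorem 1.** Fix $T$ and put
$$D=2+R_0^2,\qquad R_T=R_0e^{2DT},\qquad R=2\max\{(1+T)R_T,\,2\}. \tag{8}$$
Work on the event of Lemma 4, with $\lambda(0)\le R_0$ and $N$ large. Lemma 3(iii) gives $F(X(0))/N\le1+R_0^2+o(1)$. Since $F$ decreases along the flow, (5) gives $w_i\le D$ before $\sigma$. By Lemma 2, $\lambda(t)\le R_0e^{2Dt}$ before $\sigma$. The choice of $R$ and continuity now imply $\sigma>T$.

By Lemma 3(iii), throughout $[0,T]$,
$$\|\dot G-2s^2(\theta G-G^2)\|_F\le CN^{1/4},$$
where $s$ and $\theta$ are computed from $\hat\nu_t$. The symmetric matrix $G(t)$ is real-analytic in $t$. By Rellich's theorem (Kato, 1966, Chapter II), it has analytic eigenvalues $\ell_j(t)$ and analytic orthonormal eigenvectors. Taking diagonal entries in this basis gives
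$$\dot\ell_j=2s^2\ell_j(\theta-\ell_j)+\varepsilon_j,\qquad \frac1N\sum_j|\varepsilon_j|\le CN^{-1/4}.$$

Order the eigenvalues increasingly at time zero. Let $\hat Q_t$ be the step function on $(0,1)$ with value $\ell_j(t)$ on the $j$-th interval of length $1/N$. Let $Q_0$ be the quantile function of $\nu_0$, and $Q_t=\Lambda_t(Q_0)$. The vector field in (3) is Lipschitz in $L^1(0,1)$ on uniformly bounded sets of functions. Grönwall's inequality gives, for a constant $C'$ independent of $N$,
$$\sup_{t\le T}W_1(\hat\nu_t,\nu_t)\le\sup_{t\le T}\|\hat Q_t-Q_t\|_{L^1}\le C'\big(W_1(\hat\nu_0,\nu_0)+N^{-1/4}\big).$$
The right side tends to zero in probability.

The convergence of $F/N$ follows from Lemma 3(iii). The convergence of the distances follows from (R1) and (R2), which give $|x_i-x_j|^2=2\operatorname{tr}G/N+O(\eta)$. ∎

## B Proof of Theorem 2

We first find the possible limits of (3).

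**Lemma 6.** *Suppose that $\tau_t\to\tau>0$ along a sequence of times tending to infinity. Then $\tau>1$ and $q(\tau)=\gamma-1$. Along the same sequence, $\nu_t\to(1-\gamma^{-1})\delta_0+\gamma^{-1}\delta_{\gamma\tau}$.*

*Proof.* Differentiating (2) along (3) gives
$$\dot f_t=2s_t^2\int(\Lambda_t-\theta_t)\,\partial_t\Lambda_t\,d\nu_0=-4s_t^4J_t,\qquad J_t=\int\Lambda_t(\Lambda_t-\theta_t)^2\,d\nu_0 .$$
By Lemma 5, $s_t$ is bounded away from zero and $\dot J_t$ is bounded. So $J_t$ is integrable and uniformly continuous, and hence $J_t\to0$.

Take any subsequence along which $\theta_t$ converges, say to $\theta$. By (7), $\Lambda_t(y)\ge y\tau_t/R_0$, so
$$\int y\,(\Lambda_t(y)-\theta)^2\,d\nu_0(y)\to0 .$$
Thus $\Lambda_t\to\theta$ in $\nu_0$-measure on $(0,R_0]$, while $\Lambda_t(0)=0$. It follows that $\theta=\gamma\tau$, that $v_t\to(\gamma-1)\tau^2$, and that $\nu_t$ has the stated limit. Substituting into (2) gives
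$$(\gamma-1)\tau(\tau-1)=e^\tau-1 .$$
This forces $\tau>1$ and $q(\tau)=\gamma-1$. ∎

Integrating (3) against $\nu_0$ gives
$$\dot\tau=2s^2\big[v(\tau-1)-\tau(e^\tau-1)\big]. \tag{9}$$
Since $\nu_t((0,\infty))=1/\gamma$, Cauchy–Schwarz also gives $v_t\ge(\gamma-1)\tau_t^2$.

**Proof of Theorem 2(a).** If $\gamma<\gamma_*$, Lemma 6 excludes every positive limit point of $\tau_t$. If $\tau_0\le1$, then (9) keeps $\tau_t\le1$, with the same conclusion. Hence $\tau_t\to0$, and (7) gives $f_t\to0$.

It remains to control the finite batch for all time. Let $C_1$ be the constant of Lemma 3(ii) for $R=1$. Choose $\varepsilon\in(0,1/4]$ with $C_1\varepsilon^{1/4}\le1/4$, and then $T$ with $f_T<\varepsilon/8$. Define $R_T$ and $R$ by (8). By Theorem 1 and its proof, with probability tending to one, the conclusion of Lemma 4 holds and
$$\sigma>T,\qquad \lambda(T)\le R_T,\qquad F(X(T))/N\le\varepsilon/8 .$$

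Let $T\le t<\sigma$. Since $F$ decreases, Lemma 3(iii) gives $(1-s)^2\le1/32+o(1)$, uniformly in $t$. Therefore $b_i^4=s^2+o(1)\ge1/2$ for every $i$.

We also have $\max_iw_i\le\lambda/4$. If $\lambda\ge\varepsilon$, this follows from (5), which gives $w_i\le\varepsilon/8+N^{-1/4}$. If $\lambda<\varepsilon$, it follows from $w_i\le C_1\lambda^{5/4}$.

Lemma 2 now gives $\dot\lambda\le-\lambda^2/2$ almost everywhere on $[T,\sigma)$. Consequently,
$$(1+t)\lambda(t)\le\frac{(1+T)+(t-T)}{R_T^{-1}+(t-T)/2}\le\max\{(1+T)R_T,\,2\}=\frac R2 .$$
By continuity, $\sigma=\infty$. Since $|x_i|^2\le\lambda$, the claim follows. ∎

**Proof of Theorem 2(b).** For $\tau>1$, equation (9) and the lower bound on $v$ give
$$\dot\tau\ge2e^{-2\tau}\tau^2(\tau-1)\big(\gamma-1-q(\tau)\big).$$
The right side is smooth and is nonnegative on $[\tau_-,\tau_+]$. By comparison, $\tau_t\ge\min(\tau_0,\tau_+)$ for all $t$. Since $\tau_t$ is bounded, Lemma 6 shows that its only limit point is $\tau_+$. The same lemma gives the limit of $\nu_t$. ∎

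## C Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** The function $y\mapsto\mathbb Ek(Z,y)$ is smooth and vanishes at infinity. Translate $P$ so that its maximum is at the origin, and let $b=e^{-|Z|^2/2}$. Then $\mathbb Eb=m$, and the vanishing gradient gives $\mathbb E[bZ]=0$.

The function $e^{-|x|^2/2}$ and its products with the $d$ coordinates are orthonormal in the Gaussian kernel space. Keeping the two corresponding diagonal blocks of the covariance operator gives
$$\mathrm{HSIC}(P)\ge\operatorname{Var}(b)^2+\big\|\mathbb E[b^2ZZ^\top]\big\|_F^2\ge\operatorname{Var}(b)^2+\frac{(\mathbb Eh(b))^2}d,$$
where $h(b)=b^2|Z|^2=-2b^2\log b$. The second step is the trace inequality behind Welch's bound.

On $(0,1]$ we have $h''(b)=-4\log b-6\ge-6$. Taylor's formula at $m$ and Cauchy–Schwarz yield
$$h(m)\le\mathbb Eh(b)+3\operatorname{Var}(b)\le\sqrt{d+9}\,\sqrt{\mathrm{HSIC}(P)},$$
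which is the lower bound.

Now let $P$ be uniform on a sphere of radius $r$, and let $U$ be one coordinate of a uniform unit vector. The kernel mean is constant on the sphere, so $\mathrm{HSIC}(P)=\operatorname{Var}(e^{-r^2(1-U)})$. The Poincaré inequality on the unit sphere, with constant $1/(d-1)$, gives
$$\mathrm{HSIC}(P)\le\frac{\mathbb E\big[r^4e^{-2r^2(1-U)}(1-U^2)\big]}{d-1}\le\frac1{e^2(d-1)}\,\mathbb E\frac{1+U}{1-U}=\frac1{e^2(d-3)} .$$
The second step uses $xe^{-x}\le1/e$. The last uses that $(1+U)/2$ has the $\mathrm{Beta}(\frac{d-1}2,\frac{d-1}2)$ distribution. ∎

**Proof of Corollary 1.** Let $s_+=e^{-\tau_+}$. By Theorem 2(b) and the equation $q(\tau_+)=\gamma-1$,
$$\lim_{t\to\infty}f_t=(1-s_+)\Big(1+\frac{s_+}{\tau_+-1}\Big)<1,$$
because $\tau_+>2$. Choose $T$ and $\delta>0$ with $f_T<1-\delta$ and $\tau_T>1$. By Theorem 1, with probability tending to one,
$$F(X(T))\le(1-\delta)N,\qquad m(X(T))^2\le\bar k<e^{-1}.$$

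Since $\nu_0\ne\delta_0$, we have $d\to\infty$. By Theorem 3, every batch with $m=e^{-1/2}$ has
$$F\ge\frac{N^2}{e^2(d+9)}\ge(1-o(1))N .$$
The flow is continuous and decreases $F$, so it cannot reach such a batch after time $T$. ∎

## D Proof of Theorem 4

In this section, constants depend only on $d$. We first bound the energy of a steep pair potential. The minimum-distance argument is standard in the theory of crystallization (Theil, 2006; Blanc and Lewin, 2015).

**Lemma 7.** *Let $V_\beta(r)=\beta^{2(1-r^2)}-2\beta^{1-r^2}$. As $\beta\to\infty$, uniformly over $N$ and over all configurations of $N$ points in $\mathbb R^d$ with distances $r_{ij}$,*
$$\sum_{i\ne j}V_\beta(r_{ij})\ge-(\kappa_d+o(1))N .$$

*Proof.* Repeatedly delete any point $i$ with $\sum_{j\ne i}V_\beta(r_{ij})>0$. Each deletion lowers the total, and at the end every row sum is nonpositive.

Let $p$ be the largest number of remaining points in a ball of diameter $1/2$. Since $V_\beta(r)\ge-\min(1,2\beta^{1-r^2})$, covering space by such balls shows that the negative terms in any row sum to at least $-Cp$. For a point in the fullest ball, this gives
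$$(p-1)(\beta^{3/2}-2\beta^{3/4})\le Cp .$$
So $p=1$ for large $\beta$. Every remaining pair then has $V_\beta(r_{ij})\le C$, and hence $r_{ij}\ge1-o(1)$.

Fix $\delta\in(0,1/2)$. The pairs with $r_{ij}>1+\delta$ contribute at least $-o(1)N$. Every other ordered pair contributes at least $-1$, and there are at most $CN$ of these close pairs. By averaging over translations, some grid of cubes of side $L$ separates at most $CN/L$ of them.

For $\delta$ small enough in terms of $L$, any $j$ points in one cube with distances at least $1-\delta$ have at most $\kappa_dj$ ordered pairs at distance at most $1+\delta$. Indeed, $j$ is bounded in terms of $L$, so counterexamples with $\delta\to0$ would have a convergent subsequence. Its limit would be a packing with average contact number greater than $\kappa_d$.

The total energy is therefore at least $-(\kappa_d+C/L+o(1))N$. Since $L$ is arbitrary, the lemma follows. ∎

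**Proof of Theorem 4.** Let $S=K-I$. Expanding the square gives
$$F=N-1-\frac2N\sum_{i\ne j}S_{ij}+\|HSH\|_F^2,\qquad \|S\|_F^2-\frac2N|S\mathbf 1|^2\le\|HSH\|_F^2\le\|S\|_F^2. \tag{10}$$

*Upper bound.* Fix a finite packing with average contact number close to $\kappa_d$, and scale its balls to diameter $\sqrt{2\log N}$. Take disjoint copies and a bounded number of isolated balls, to obtain $N$ centers.

Then $S_{ij}\le1/N$, so $m^2\le\bar k\le2/N$. Every term $S_{ij}^2-2S_{ij}/N$ is nonpositive, and it equals $-N^{-2}$ for a touching pair. The upper bound follows from (10).

*Lower bound.* We may assume $F\le N$. For $m\le e^{-1/2}$, we have $m^2\le|m^2\log m^2|$, so Theorem 3 gives $m\le CN^{-1/4}$. Every unit ball thus contains at most $\sqrt e\,Nm\le CN^{3/4}$ points.

For large $N$, it follows that at most $N^{4/5}$ points lie within distance $\sqrt{10\log N}$ of any $x_i$. All other points have $S_{ij}\le N^{-5}$. By Cauchy–Schwarz,
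$$(S\mathbf 1)_i^2\le2N^{4/5}\sum_jS_{ij}^2+2N^{-8}.$$
Put $\beta=N(1-4N^{-1/5})$ and $r_{ij}=|x_i-x_j|/\sqrt{2\log\beta}$. Then $\beta S_{ij}=\beta^{1-r_{ij}^2}$ for $i\ne j$, and (10) gives
$$F\ge N-1+\frac1{N\beta}\sum_{i\ne j}V_\beta(r_{ij})-4N^{-8}.$$
Lemma 7 and $\beta/N\to1$ complete the proof. ∎
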